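\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{pr}{Proposition}
\newtheorem{thm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\newtheorem{df}[pr]{Definition}
\newtheorem{crl}[pr]{Corollary}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}

\title{Optimal Loss-Bounded Communication for Distributed Online Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kamp, Bothe, Boley, and Mock call a distributed online learning protocol efficient if it predicts as well as a serial learner and its communication is bounded by the loss. We determine, up to logarithmic factors, how many bits this takes for kernel classification. Let $L^*$ be the cumulative loss of the best model of bounded norm. For every bounded kernel and every input sequence, split arbitrarily among the learners, our protocol attains the serial regret $\bigO(\sqrt{L^*}+1)$ without knowing $L^*$. Each learner exchanges $\softO(L^*+1)$ bits under the hinge loss and only $\softO(\sqrt{L^*}+1)$ bits under the logistic loss, whatever the input dimension and the number of support vectors. We prove matching lower bounds for both losses.
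\end{abstract}

\section{Introduction}
We study a prediction service run by $m$ local learners that are connected through a coordinator. Each example arrives at one learner, which has to answer at once. If the learners share all their data, they predict as well as a serial learner. If they share nothing, their regret can be larger by a factor of $\sqrt m$. The question is how little they can share while keeping the serial guarantee.

Kamp et al.~\cite{kamp2016,kamp2014} proposed that the answer should be governed by the loss rather than by the length of the stream. They call a protocol efficient if it retains the serial loss bound and its communication is at most proportional to $m$ times that bound. For kernel models, their dynamic averaging protocol misses this goal, because its messages grow with the number of support vectors. Truncating the models bounds the message size, but adds a compression error to the loss bound in every round. They ask whether other compact representations can give tight loss bounds together with communication bounds.

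Existing methods go part of the way. A serial algorithm that updates rarely can be distributed by broadcasting its updates~\cite{balcan2012,zhang2013}. If the best model has cumulative loss $L^*$, this costs about $L^*$ support vectors per learner, and each is as large as an input. Compressing the individual gradients increases the known regret bounds by the square root of the compression ratio~\cite{hoeven2022,yang2026}. Mini-batching~\cite{dekel2012} and passing a sparsified model from machine to machine~\cite{acharya2019} rely on identically distributed data. For arbitrary sequences of $N$ examples and two experts, Kanade et al.~\cite{kanade2012} save a small power of $m$ in both regret and communication. They point to communication of order $N^{1-\Omega(1)}$ as a difficult problem. In batch learning, communication linear in the number of errors of the best hypothesis is studied in~\cite{filmus2022}.

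In this paper we give a protocol that transmits neither support vectors nor full models (Sec.~\ref{sec:protocol}). It attains the serial regret on arbitrary sequences, and its communication per learner is optimal up to logarithmic factors (Sec.~\ref{sec:guarantees}). Table~\ref{tab:results} shows that the optimum depends on the loss function. For the hinge loss, communication linear in the loss is both sufficient and necessary. For the logistic loss, the square root suffices, so communication is bounded by the serial \emph{regret} bound.

\begin{table}[t]
\centering
\caption{Communication per learner for serial regret on arbitrary sequences, for models of constant norm and $L^*\geq1$. The tilde hides polylogarithmic factors.}
\label{tab:results}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
 & hinge loss & logistic loss\\
\hline
broadcasting updates & $\bigO(L^*)$ support vectors & $\bigO(L^*)$ support vectors\\
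our protocol (Thm.~\ref{thm:upper}) & $\softO(L^*)$ bits & $\softO(\sqrt{L^*})$ bits\\
any protocol (Cor.~\ref{cor:tight}) & $\widetilde\Omega(L^*)$ bits & $\widetilde\Omega(\sqrt{L^*})$ bits\\
\hline
\end{tabular}
\end{table}

The protocol sketches the change of the model over blocks of many lengths, with smaller sketches for shorter blocks. This is accurate enough as long as the updates within a block mostly cancel. When they do not cancel, a slightly larger step size for recent updates earns a gain that pays for the sketching error. For the logistic loss, it suffices to collect this gain on a small random sample of the short blocks.

Several ingredients come from earlier work. These are random projections of kernel spaces~\cite{balcan2006}, skip lists~\cite{pugh1990}, sketches of increments at several scales~\cite{woodruff2021}, and randomized multilevel estimators~\cite{rhee2015}. Gains from trends at several time scales are exploited in~\cite{kapralov2011}. The idea that gains on randomly chosen blocks can pay for silence on the others is due to Kanade et al.~\cite{kanade2012}. Our lower bound for the hinge loss uses hypercontractivity in the manner of~\cite{gavinsky2007}. We discuss the assumptions and the remaining questions in Sec.~\ref{sec:discussion}.

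\section{Distributed Online Learning with Sketched Kernel Models}
\label{sec:protocol}
This section fixes the setting, states the efficiency criterion in terms of bits, and describes the protocol.

\paragraph{Preliminaries:}
Let $k$ be a kernel on a set $X$ with $k(x,x)\leq1$, and let $\Hs$ be its reproducing kernel Hilbert space. A \defemph{stream} is a sequence of at most $N$ triples $(i_t,x_t,y_t)\in[m]\times X\times\{\pm1\}$, where $N\geq\max\{m,2\}$. It is arbitrary, but fixed before the protocol draws its randomness. At step $t$, learner $i_t$ receives $x_t$, outputs $p_t\in\R$, observes $y_t$, and suffers the loss $\ell(y_tp_t)$. We consider the \defemph{hinge loss} $\ell(a)=(1-a)_+$ and the \defemph{logistic loss} $\ell(a)=\ln(1+e^{-a})$. Their negative slopes are
\[
\lambda(a)=\mathbf 1[a<1]\qquad\text{and}\qquad\lambda(a)=1/(1+e^a)\enspace .
\]

Each learner has a \defemph{link} to the coordinator. Messages are nonempty bit strings and are exchanged between steps, as in~\cite{kanade2012}. All parties share a source of randomness. A prediction may depend on this randomness, the learner's own earlier examples, the time-stamped messages it has received, and the current input.

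The setting of~\cite{kamp2016} with $T$ rounds corresponds to $N=mT$, where we serve the learners of a round one after another. Such an order is needed for serial regret on arbitrary streams. Under simultaneous service, all learners can be given the same randomly labeled example in each round, and then no protocol avoids the factor $\sqrt m$.

We write $\phi_t=y_tk(x_t,\cdot)$, so that $\|\phi_t\|\leq1$ and a model $f\in\Hs$ has margin $\ip f{\phi_t}$ at step $t$. For a given norm bound $U\geq1$, the \defemph{best loss} and the \defemph{regret} are
\[
L^*=\min_{\|f\|\leq U}\sum_t\ell(\ip f{\phi_t})\qquad\text{and}\qquad\sum_t\ell(y_tp_t)-L^*\enspace .
\]
The protocol knows $m$, $N$, $U$, and a failure probability $\delta\in(0,1/2]$, but not $L^*$. A tilde hides powers of $\log(N/\delta)$.

\paragraph{Efficiency Criterion:}
For both losses, serial gradient descent with a tuned step size has regret $\bigO(U\sqrt{L^*}+U^2)$, and hence cumulative loss $\bigO(L^*+U^2)$. The loss bound in the criterion of~\cite{kamp2016} can be read as either quantity. We use the stronger reading for the predictions and distinguish the two readings for the communication.
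\begin{df}
A protocol is \defemph{consistent} if, on every stream and with probability at least $1-\delta$, its regret is $\bigO(U\sqrt{L^*}+U^2)$. In the same sense, it is \defemph{adaptive} if every link carries $\softO(L^*+U^2)$ bits, and \defemph{strongly adaptive} if every link carries $\softO(U\sqrt{L^*}+U^2)$ bits.
\end{df}
Unlike~\cite{kamp2016}, we allow logarithmic factors in the communication. In return, we bound each link separately and do not treat the size of an input as a constant.

\paragraph{Sketches:}
A \defemph{sketch} $S$ of dimension $D$ consists of independent centered Gaussian processes $g_1,\dots,g_D$ on $X$ with covariance $k$, taken from the shared randomness. We set $Sk(x,\cdot)=(g_1(x),\dots,g_D(x))/\sqrt D$ and extend $S$ linearly. On the span of the $\phi_t$, it acts as a matrix with independent $\mathcal N(0,1/D)$ entries. Let $f,f'$ be fixed vectors in this span and $0<\varepsilon<1$. By the chi-square tail bound~\cite[Ch.~2]{wainwright2019}, $\|Sf\|^2$ lies within $(1\pm\varepsilon)\|f\|^2$ except with probability $2e^{-D\varepsilon^2/8}$. By polarization,
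\begin{equation}
\label{eq:jl}
\Pr\bigl[\,|\ip{Sf}{Sf'}-\ip f{f'}|>\varepsilon\|f\|\|f'\|\,\bigr]\leq4e^{-D\varepsilon^2/8}\enspace .
\end{equation}

\paragraph{The Multiscale Protocol:}
Let $c=\lceil10\log_2(N/\delta)\rceil$ and $\Gamma=256c^4$. Each example gets a \defemph{weight} $\lambda_t\in[0,1]$, defined in Eq.~\ref{eq:prediction} below. An interval $I$ of steps has \defemph{mass} $A_I$ and \defemph{update} $G_I$, given by
\[
A_I=\sum_{t\in I}\lambda_t\enspace,\qquad G_I=\sum_{t\in I}\lambda_t\phi_t\enspace .
\]

The protocol runs in \defemph{phases} with parameters $\Lambda=U^2,2U^2,4U^2,\dots$ and starts afresh in each. Whenever a learner's own mass in the phase reaches a new value among $2^l\Lambda/m$, $l=0,1,\dots$, it reports the largest value reached. The coordinator ends the phase once the latest reports sum to at least $\Lambda$. A completed phase thus has mass at least $\Lambda$. Before the last example of any phase the mass is below $2\Lambda+m\cdot\Lambda/m$, so every phase has mass at most $4\Lambda$.

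Within a phase, let $\eta=U/\sqrt\Lambda$. Let $r=1$ for the hinge loss and $r=\eta$ for the logistic loss. For the levels $j=0,1,\dots$ define
\begin{gather*}
\mu_j=\min\{2^{j+1},4\Lambda\}\enspace,\qquad
\eta_j=\Bigl(2-\frac{j+1}c\Bigr)\eta\enspace,\qquad
q_j=\min\{1,\Gamma r\mu_j\}\enspace,\\
\varepsilon_j=\frac1{\Gamma\sqrt{1+r\mu_j}}\enspace,\qquad
D_j=\lceil8c/\varepsilon_j^2\rceil\enspace .
\end{gather*}
A level $j<c$ is \defemph{dense} if $q_j=1$ and \defemph{sparse} otherwise. For the hinge loss, all levels are dense.

After computing $\lambda_t$, learner $i_t$ draws $\omega_t$ uniformly from $[0,1]$. The example \defemph{closes} level $j<c$ if $\omega_t<c2^{-j}\lambda_t$. Cutting the phase after every example that closes level $j$ yields the \defemph{blocks} of level $j$. The phase itself is the only block of level $c$. These partitions are nested, so the blocks form a tree. For a block $C$ other than the root, let $V_C$ be the sum of the updates of its earlier siblings.

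Each block of level $j+1$ is independently \defemph{active} with probability $q_j$. Its coin is tossed by the learner that closes the preceding block, or by the coordinator at the start of the phase. The start of an active block and the end of each of its children are announced to all learners. Inactive blocks cause no messages of their own.

For each level $j<c$, the learners hold a common function $f_j$. It is zero during inactive blocks of level $j+1$ and during the first child of an active one. When a later child $C$ of an active block begins, the learners \defemph{synchronize}:
\begin{enumerate}
\item They take a fresh sketch $S_C$ of dimension $D_j$.
\item Each learner applies $S_C$ to its own part of $V_C$, rounds the coordinates to the nearest multiples of $\varepsilon_j/(mN\sqrt{D_j})$, and sends them to the coordinator.
\item The coordinator returns the sum $s_C$, and all learners use the function $f_j(x)=\eta_j\ip{s_C}{S_Ck(x,\cdot)}$ during $C$.
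\end{enumerate}
The prediction and the weight at step $t$ are
\begin{equation}
\label{eq:prediction}
p_t=\sum_{j<c}\frac{f_j(x_t)}{q_j}\enspace,\qquad
\lambda_t=\lambda(a_t)\quad\text{with}\quad a_t=y_t\sum_{j\text{ dense}}f_j(x_t)\enspace .
\end{equation}
Note that the sparse levels enter the prediction but not the weight.

\section{Performance Guarantees}
\label{sec:guarantees}
We first analyze an ideal learner that knows every $V_C$ exactly. Its regret bound contains a negative term, against which we charge the errors from sketching and from sampling. We then bound the communication and show that it cannot be reduced.

Fix a stream and a model $u$ that attains $L^*$. Write $u_t=\ip u{\phi_t}$ and $\lambda_t^*=\lambda(u_t)$. The \defemph{test vectors} are the $\phi_t$ and the sums $G_I^*=\sum_{t\in I}\lambda_t^*\phi_t$ over all intervals $I$. There are at most $2N^2$ of them, and they do not depend on the protocol's randomness.

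For the analysis, we give every block $C$ with an earlier sibling its own sketch $S_C$ and vector $s_C$, even if its parent is inactive. This does not change the distribution of the run. At most one such block begins at each step, so there are at most $N$. For these blocks let
\[
\nu_C=\|V_C\|+1/N\enspace,\qquad E_C(f)=\ip{V_C}f-\ip{s_C}{S_Cf}\enspace ,
\]
and for first children let $\nu_C=0$ and $E_C=0$. Only dense levels enter the weights. Hence the weights, phases, blocks, and sketches are jointly independent of the activation coins.

\begin{lm}
\label{lm:regular}
With probability at least $1-\delta/2$, the following hold in every phase.
\begin{enumerate}
\item[(a)] Every block of level $j$ has mass at most $\mu_j$ and at most $c$ children.
\item[(b)] The number $n_j$ of examples closing level $j$ satisfies $n_j\mu_j\leq20c\Lambda$.
\item[(c)] For every block $C$ of level $j$ with an earlier sibling and every test vector $f$, we have $\|S_Cf\|\leq2\|f\|$ and $|E_C(f)|\leq\varepsilon_j\nu_C\|f\|$.
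\end{enumerate}
\end{lm}
\begin{proof}
The weight $\lambda_t$ is determined before $\omega_t$ is drawn. Fix a step $s$ and a level $j<c$. The process
\[
\mathbf 1[\text{no example in }[s,t]\text{ closes level }j]\cdot\exp(c2^{-j}A_{[s,t]})
\]
is a supermartingale in $t$. So, except with probability $e^{-c}$, every run from $s$ without a closing example has mass at most $2^j$. A block without its last example is such a run. The block therefore has mass at most $\min\{2^j+1,4\Lambda\}\leq\mu_j$. The root has mass at most $\min\{N,4\Lambda\}\leq\mu_c$.

For $j<c-1$, an example that closes level $j$ also closes level $j+1$ with conditional probability at least $1/2$. The first $c$ such examples from step $s$ on all fail to do so with probability at most $2^{-c}$. This bounds the number of children below the root. Except with probability $2cN2^{-c}$, no example closes level $c-1$, and then the root has one child.

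For (b), let $I$ be the part of the phase seen so far. Since $1+(e-1)p\leq e^{2p}$ for $p\geq0$, the exponential of the number of closings in $I$ minus $2c2^{-j}A_I$ is a supermartingale. Thus $n_j\leq8c2^{-j}\Lambda+c$ except with probability $e^{-c}$. Multiplying by $\mu_j$ gives (b).

For (c), the vector $V_C$ is determined before $S_C$ is drawn, so Eq.~\ref{eq:jl} applies to $V_C$ and $f$. The bound on $\|S_Cf\|$ fails with probability at most $2e^{-c}$. Rounding gives $\|s_C-S_CV_C\|\leq\varepsilon_j/(2N)$, which adds at most $\varepsilon_j\|f\|/N$ to the error.

By a union bound, the total failure probability is at most $5cN2^{-c}+12N^3e^{-c}$. This is at most $\delta/2$, because $c2^{-c}\leq2^{-c/2}\leq(\delta/N)^5$.
\qed
\end{proof}

We call a run \defemph{regular} if it satisfies (a)--(c). Regularity does not depend on the activation coins. The next three lemmas concern one phase of a regular run. For a step $t$ in a block $C$ of level $j<c$, the ideal and the sketched contributions to the margin are
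\[
z_t^j=\eta_j\ip{V_C}{\phi_t}\enspace,\qquad\zeta_t^j=z_t^j-\eta_jE_C(\phi_t)\enspace .
\]
If the parent of $C$ is active, then $y_tf_j(x_t)=\zeta_t^j$. Let $z_t=\sum_{j<c}z_t^j$ and $\zeta_t=\sum_{j<c}\zeta_t^j$. Let $Q_j$ be the sum of $\|G_C\|^2$ over the blocks of level $j$, and let $Q=\sum_{j<c}Q_j$. Since a block has at most $c$ children, the Cauchy--Schwarz inequality gives $\sum_C\|V_C\|^2\leq c^2Q$. Consequently,
\begin{equation}
\label{eq:nu}
\sum_C\nu_C^2\leq2c^2Q+1\enspace .
\end{equation}

\begin{lm}
\label{lm:ideal}
Every $f\in\Hs$ satisfies
\[
\sum_t\lambda_t\bigl(\ip f{\phi_t}-z_t\bigr)\leq\frac{\|f\|^2}{2\eta}+8\eta\Lambda-\frac{\eta Q}{2c}\enspace .
\]
\end{lm}
\begin{proof}
A block $B$ satisfies $\|G_B\|^2=\sum_C(\|G_C\|^2+2\ip{V_C}{G_C})$, where $C$ ranges over its children. Hence $\sum_t\lambda_tz_t^j=\eta_j(Q_{j+1}-Q_j)/2$. We sum over $j$, using $\eta_{c-1}=\eta$, $\eta_{j-1}-\eta_j=\eta/c$, and $\eta_0=2\eta-\eta/c$, and obtain
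\[
\sum_t\lambda_tz_t=\frac{\eta Q_c}2+\frac{\eta Q}{2c}-\eta Q_0\enspace .
\]
Blocks of level $0$ have mass at most $2$, so $Q_0\leq8\Lambda$. Finally, we have $\sum_t\lambda_t\ip f{\phi_t}\leq\|f\|\sqrt{Q_c}\leq\|f\|^2/(2\eta)+\eta Q_c/2$.
\qed
\end{proof}

The sketching error of a block $C$ costs $\eta_jE_C(G_C)$. We cannot apply Eq.~\ref{eq:jl} to $G_C$, because the weights in $C$ depend on $S_C$. For the logistic loss, we instead compare $G_C$ with the test vector $G_C^*$. The price of this comparison is measured by
\[
K_I=\sum_{t\in I}\bigl(\sqrt{\lambda_t}-\sqrt{\lambda_t^*}\bigr)^2\enspace ,
\]
and the curvature of the loss will pay for it. Let $K$ be this sum over the whole phase for the logistic loss, and let $K=0$ for the hinge loss.

\begin{lm}
\label{lm:sketch}
The sketched margins satisfy
\[
\sum_t\lambda_t(z_t-\zeta_t)\leq\frac{\eta Q}{4c}+\eta\Lambda+K\enspace .
\]
\end{lm}
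\begin{proof}
The left side is the sum of $\eta_jE_C(G_C)$ over all blocks $C$ of all levels $j<c$. By linearity and Lm.~\ref{lm:regular}(c),
\begin{equation}
\label{eq:crude}
|E_C(G_C)|\leq\varepsilon_j\nu_CA_C\enspace .
\end{equation}
For the hinge loss, $\varepsilon_j\sqrt{A_C}\leq1/\Gamma$. Since $\eta_j\leq2\eta$, we get $\eta_j|E_C(G_C)|\leq\eta(\nu_C^2+A_C)/\Gamma$. By Eq.~\ref{eq:nu}, these terms sum to at most $\eta(2c^2Q+1+4c\Lambda)/\Gamma$, which proves the claim.

For the logistic loss, let $\Delta_C=\sum_{t\in C}|\lambda_t-\lambda_t^*|$. Then $\|G_C^*\|\leq\|G_C\|+\Delta_C$, and so
\[
|E_C(G_C)|\leq|E_C(G_C^*)|+\varepsilon_j\nu_C\Delta_C\leq\varepsilon_j\nu_C\bigl(\|G_C\|+2\Delta_C\bigr)\enspace .
\]
With $d_t=|\sqrt{\lambda_t}-\sqrt{\lambda_t^*}|$ we have $|\lambda_t-\lambda_t^*|\leq2\sqrt{\lambda_t}\,d_t+d_t^2$. Hence $\Delta_C\leq2\sqrt{A_CK_C}+K_C$. If $K_C\leq A_C$, this is at most $3\sqrt{A_CK_C}$. If $K_C>A_C$, we use Eq.~\ref{eq:crude} and $A_C\leq\sqrt{A_CK_C}$. In both cases,
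\[
|E_C(G_C)|\leq\varepsilon_j\nu_C\bigl(\|G_C\|+6\sqrt{A_CK_C}\bigr)\enspace .
\]
Now $\varepsilon_j\leq1/\Gamma$ and $\varepsilon_j\sqrt{\eta A_C}\leq1/\Gamma$, so
\[
\eta_j|E_C(G_C)|\leq\frac{2\eta\nu_C\|G_C\|+12\nu_C\sqrt{\eta K_C}}\Gamma\leq\frac{7\eta\nu_C^2+\eta\|G_C\|^2+6K_C}\Gamma\enspace .
\]
By Eq.~\ref{eq:nu}, these terms sum to at most $(15c^2\eta Q+7\eta+6cK)/\Gamma$, and the claim follows.
\qed
\end{proof}

We turn to the sparse levels, which occur only for the logistic loss. Their actual contribution to the margin is $v_t=y_tp_t-a_t$. Its mean over the activation coins is $\bar v_t=\zeta_t-a_t$.

\begin{lm}
\label{lm:sampling}
For all outcomes of the activation coins, $|v_t|\leq1/2$. With probability at least $1-e^{-c}$ over these coins,
\[
\sum_t\lambda_t(\bar v_t-v_t+v_t^2)\leq\frac{\eta Q}{4c}+\eta\Lambda+\frac1\eta\enspace .
\]
\end{lm}
\begin{proof}
Let $j$ be sparse, so that $q_j=\Gamma\eta\mu_j<1$. A block $B$ of level $j+1$ has $A_B\leq2\mu_j$, so its children have $\nu_C\leq3\mu_j$. For $t\in C$ it follows that
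\begin{equation}
\label{eq:zeta}
|\zeta_t^j|\leq4\eta\nu_C\qquad\text{and}\qquad|\zeta_t^j|/q_j\leq12/\Gamma\enspace .
\end{equation}
In particular, $|v_t|\leq12c/\Gamma\leq1/2$. Let $\chi_B$ indicate that $B$ is active, write $q_B=q_j$, and set
\[
\beta_B=\frac c{q_B}\sum_{t\in B}\lambda_t(\zeta_t^j)^2\enspace,\qquad
w_B=\beta_B-\sum_{t\in B}\lambda_t\zeta_t^j\enspace .
\]
The value $v_t$ is a sum of at most $c$ terms $\chi_B\zeta_t^j/q_B$. Applying the Cauchy--Schwarz inequality to $v_t^2$ gives
\begin{equation}
\label{eq:split}
\sum_t\lambda_t(\bar v_t-v_t+v_t^2)\leq\sum_B\beta_B+\sum_BY_B\enspace,\qquad Y_B=\Bigl(\frac{\chi_B}{q_B}-1\Bigr)w_B\enspace .
\end{equation}
Given all randomness except the coins, the $Y_B$ are independent and centered. By Eq.~\ref{eq:zeta}, $|w_B|\leq2\sum_{t\in B}\lambda_t|\zeta_t^j|$. Therefore
\[
|Y_B|\leq\frac{|w_B|}{q_B}\leq\frac{48\mu_j}\Gamma\enspace,\qquad
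\E Y_B^2\leq\frac{w_B^2}{q_B}\leq\frac{4A_B\beta_B}c\leq\frac{8\mu_j\beta_B}c\enspace .
\]
Let $\theta=c\eta$. Since $\eta\mu_j<1/\Gamma$, we have $\theta|Y_B|\leq1$ and $\theta\,\E Y_B^2\leq\beta_B$. The inequality $e^x\leq1+x+x^2$ for $|x|\leq1$ yields $\E e^{\theta Y_B}\leq e^{\theta\beta_B}$. By Markov's inequality, $\sum_BY_B\leq\sum_B\beta_B+1/\eta$ except with probability $e^{-c}$.

Finally, Eq.~\ref{eq:zeta}, the bound $A_C\leq\mu_j$, and Eq.~\ref{eq:nu} give
\[
2\sum_B\beta_B\leq\frac{32c\eta}\Gamma\sum_C\nu_C^2\leq\frac{\eta Q}{4c}+\eta\Lambda\enspace .
\]
Inserting both bounds into Eq.~\ref{eq:split} completes the proof.
\qed
\end{proof}

Each of the two error bounds uses half of the negative term in Lm.~\ref{lm:ideal}. This yields the guarantee for the protocol.

\begin{thm}
\label{thm:upper}
For every kernel with $k(x,x)\leq1$ and every stream, the following hold with probability at least $1-\delta$. The multiscale protocol has regret at most
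\[
41U\bigl(\sqrt{2L^*}+83U\bigr)\enspace ,
\]
and the number of bits on each link is
\begin{align*}
&\bigO\bigl((L^*+U^2)\log^{17}(N/\delta)\bigr)&&\text{for the hinge loss,}\\
&\bigO\bigl((U\sqrt{L^*}+U^2)\log^{17}(N/\delta)\bigr)&&\text{for the logistic loss.}
\end{align*}
\end{thm}
\begin{proof}
Consider a regular run. We first bound the regret of one phase, using $U^2/\eta=\eta\Lambda=U\sqrt\Lambda$.

For the hinge loss, $y_tp_t=a_t=\zeta_t$. By Lm.~\ref{lm:ideal} and Lm.~\ref{lm:sketch}, every $f$ with $\|f\|\leq2U$ satisfies
\[
\sum_t\lambda_t\bigl(\ip f{\phi_t}-a_t\bigr)\leq11U\sqrt\Lambda\enspace .
\]
For $f=u$, the left side is at least $\sum_t(\ell(a_t)-\ell(u_t))$ by convexity. For $f=2u$, it is at least $\sum_t(\lambda_t-2\ell(u_t))$, because $u_t\geq1-\ell(u_t)$ and $\lambda_ta_t\leq\lambda_t$.

For the logistic loss, $\ell(u_t)-\ell(a_t)+\lambda_t(u_t-a_t)$ is the Kullback--Leibler divergence between the Bernoulli distributions with means $\lambda_t$ and $\lambda_t^*$. It is thus at least $(\sqrt{\lambda_t}-\sqrt{\lambda_t^*})^2$. Moreover,
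\[
\ell(a_t+v_t)-\ell(a_t)=\ln\bigl(1+\lambda_t(e^{-v_t}-1)\bigr)\leq\lambda_t(-v_t+v_t^2)\enspace .
\]
With $\zeta_t=a_t+\bar v_t$ we obtain
\begin{align*}
\sum_t\bigl(\ell(y_tp_t)-\ell(u_t)\bigr)\leq{}&\sum_t\lambda_t(u_t-z_t)+\sum_t\lambda_t(z_t-\zeta_t)-K\\
&+\sum_t\lambda_t(\bar v_t-v_t+v_t^2)\enspace .
\end{align*}
We apply Lm.~\ref{lm:ideal}--\ref{lm:sampling}. The terms in $Q$ and $K$ cancel, which leaves at most $U^2/(2\eta)+10\eta\Lambda+1/\eta\leq12U\sqrt\Lambda$. Since $|v_t|\leq1/2$, we also have $\lambda_t\leq2\lambda(y_tp_t)\leq2\ell(y_tp_t)$.

Next we sum over the phases. Let $\Lambda_*$ be the parameter of the last nonempty phase. The values $\sqrt\Lambda$ form a geometric sequence, so the regret is at most $41U\sqrt{\Lambda_*}$. For both losses, the bounds above show that the total mass is at most $2L^*+82U\sqrt{\Lambda_*}$. The phases before the last have total mass at least $\Lambda_*-U^2$. Solving the resulting quadratic inequality gives
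\begin{equation}
\label{eq:last}
\sqrt{\Lambda_*}\leq\sqrt{2L^*}+83U\enspace ,
\end{equation}
and the regret bound follows.

It remains to count the bits on one link. By Lm.~\ref{lm:regular}(c), every sketched vector has norm at most $2N$, so a rounded coordinate takes $\bigO(c)$ bits. A synchronization at level $j$ thus costs $\bigO(cD_j)$ bits, including announcements. Starting and ending a phase costs $\bigO(c^2)$ bits, including the mass reports.

A dense level has $\Gamma r\mu_j\geq1$, and hence $D_j=\bigO(c\Gamma^3r\mu_j)$. It has $n_j$ closings, so by Lm.~\ref{lm:regular}(b) it costs $\bigO(c^3\Gamma^3r\Lambda)$ bits per phase.

A sparse level has $D_j=\bigO(c\Gamma^2)$. There are at most $n_j+1$ blocks of level $j+1$. As in the proof of Lm.~\ref{lm:regular}(b), at most $2q_j(n_j+1)+c$ of them are active, except with probability $e^{-c}$. This number is $\bigO(c\Gamma r\Lambda)$, since $r\Lambda\geq1$. Each active block has at most $c$ children, so the level costs $\bigO(c^4\Gamma^3r\Lambda)$ bits.

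A phase therefore costs $\bigO(c^5\Gamma^3r\Lambda)=\bigO(c^{17}r\Lambda)$ bits. Here $r\Lambda$ equals $\Lambda$ for the hinge loss and $U\sqrt\Lambda$ for the logistic loss. Summing over the phases and using Eq.~\ref{eq:last} gives the stated bounds. The events concerning the coins fail with total probability at most $(c+1)Ne^{-c}\leq\delta/2$.
\qed
\end{proof}

We now show that neither communication bound can be improved by more than logarithmic factors. The lower bounds hold for arbitrary prediction rules and already for identically distributed examples.

\begin{thm}
\label{thm:lower}
Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on the unit sphere of the sequence space $\ell_2$. Let $U\geq3$, let $L\leq N$ be an integer, and let $1\leq R\leq L/200$. Suppose that on every stream of length $L$, with probability at least $1-N^{-2}$, a protocol has regret at most $R$ and delivers at most $b$ bits to each learner. Then
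\begin{align*}
b\log N+R/m&=\Omega(U^2L/R)&&\text{for the logistic loss,}\\
(b+1)\log^2N+(L/m)\log N&=\Omega(U^2L^2/R^2)&&\text{for the hinge loss.}
\end{align*}
\end{thm}
\begin{proof}
We let every learner predict from the first $b$ bits it receives, and we clip its prediction to $[-\ln N,\ln N]$. Clipping adds at most $1/N$ to each loss and bounds each loss by $1+\ln N$. The expected regret is then at most $R+2\leq3R$ on every stream. With time stamps and message boundaries, the bits used by a learner form one of at most $M=(5N)^b$ records.

On the sphere, $k(x,x')=e^{-1}\exp(\ip x{x'})$, so $k(x,x')-e^{-1}(1+\ip x{x'})$ is a kernel. By the inclusion theorem for reproducing kernels~\cite{aronszajn1950}, the function $\alpha+\ip wx$ belongs to $\Hs$ and has squared norm at most $e(\alpha^2+\|w\|^2)$. For a parameter $\kappa\in(0,1]$, let
\[
n=\lfloor U^2/(4\kappa^2)\rfloor\geq U^2/(8\kappa^2)\enspace ,
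\]
and draw $h$ uniformly from $\{\pm1\}^n$. For $\alpha\in\{0,1\}$, the model $u(x)=\alpha+\kappa\ip hx$ has norm at most $U$.

Given $h$, the examples will be independent and identically distributed, and we deal them to the learners in turn. We fix the protocol's randomness so that its expected regret against $u$ is at most $3R$. Consider any step. The \defemph{view} $W$ of the learner consists of its record and its at most $L/m$ earlier examples. Given $h$, the current example is independent of $W$.

\smallskip\noindent\emph{Logistic loss.}
Let $\kappa^2=200R/L$ and $\alpha=0$. The input is a uniformly random one of the first $n$ basis vectors, and its label is $+1$ with probability $1/(1+e^{-u(x)})$. This label distribution has divergence at most $\kappa^2/8$ from a fair coin. So the mutual information satisfies
\[
I(h;W)\leq\frac Lm\cdot\frac{\kappa^2}8+\ln M=\frac{25R}m+b\ln(5N)\enspace .
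\]
Suppose that the right side is at most $n/8$. By the inequalities of Fano and Pinsker, any guess of $h_l$ from $W$ is wrong with probability at least $1/2-\sqrt{I(h_l;W)/2}$. The coordinates of $h$ are independent, so $\sum_lI(h_l;W)\leq I(h;W)$. It follows that $p_tu(x_t)\leq0$ with probability at least $1/4$.

On this event, Pinsker's inequality bounds the expected excess loss from below by $2(1/(1+e^{-\kappa})-1/2)^2\geq2\kappa^2/25$. Otherwise, the expected excess loss is nonnegative. The expected regret is thus at least $L\kappa^2/50=4R$, a contradiction. Hence $25R/m+b\ln(5N)>n/8$, which is the first claim.

\smallskip\noindent\emph{Hinge loss.}
Let $\kappa=12R/L\leq1/8$, $\alpha=1$, and $\rho=4/\sqrt n<1$. The input is $x=\xi/\sqrt n$ with $\xi\in\{\pm1\}^n$. With probability $3/4$, the label is $+1$ and $\xi$ is uniform. Otherwise, the label is $-1$ and the coordinates $\xi_l$ are independent with means $-\rho h_l$.

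We first bound the loss of $u$. Let $Z=\ip hx$. On positive examples, $u$ loses $(-\kappa Z)_+$, which has mean at most $\kappa/2$. On negative examples, it loses $(2+\kappa Z)_+\leq2+\kappa Z+\kappa^2Z^2/8$, where $\E Z=-4$ and $\E Z^2\leq17$. Its expected loss per step is therefore at most
\begin{equation}
\label{eq:comparator}
\frac12-\frac{5\kappa}8+\frac{17\kappa^2}{32}\leq\frac12-\frac\kappa2\enspace .
\end{equation}

Next we show that the posterior of $h$ is rarely concentrated. Its density with respect to the uniform distribution is $\pi(h)=P(W\mid h)/P(W)$. Let $P_0$ be the distribution on views under which all $\xi$ and the record are uniform and independent, while the labels keep their distribution. Given $h$, the likelihood ratio of one example against $P_0$ has mean at most $(1+\rho^2)^n\leq e^{16}$. Thus
\[
\E\,\frac{P(W\mid h)}{P_0(W)}\leq Me^{16L/m}\qquad\text{and}\qquad\E\,\frac{P_0(W)}{P(W)}\leq1\enspace .
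\]
Let $\tau=(NMe^{16L/m})^2$. By Markov's inequality, each ratio exceeds $\sqrt\tau$ with probability at most $1/N$. Hence $\Pr[\pi(h)>\tau]\leq2/N$.

Now fix $W$. From here on, norms and the expectations $\E_h,\E_\xi$ refer to the uniform distribution on $\{\pm1\}^n$. On negative examples, $\xi$ has density
\[
F(\xi)=\E_h\Bigl[\pi(h)\prod_l(1-\rho h_l\xi_l)\Bigr]=(T_\rho\pi)(-\xi)\enspace ,
\]
where $T_\rho$ is the noise operator. Every prediction $p$ satisfies $\ell(p)+\ell(-p)\geq2$. So the learner's expected loss given $W$ is at least
\[
2\,\E_\xi\min\{3/4,F/4\}=\frac12-\frac12\E_\xi(F-3)_+\enspace .
\]
Write $\pi=\pi_1+\pi_2$ with $\pi_1=\pi\mathbf 1[\pi\leq\tau]$, and correspondingly $F=F_1+F_2$. Then $(F-3)_+\leq(F_1-3)_++F_2$. The average of $\E_\xi F_2$ over $W$ is $\Pr[\pi(h)>\tau]\leq2/N$.

For $F_1$ we use the hypercontractive inequality~\cite[Ch.~9--10]{odonnell2014}. It states that $\|T_\rho g\|_q\leq\|g\|_{1+(q-1)\rho^2}$ for every $q\geq1$ and every real function $g$ on the cube. Take $q=\log_2N$. Since $\E_h\pi_1\leq1$ and $0\leq\pi_1\leq\tau$, we get $\|F_1\|_q\leq\tau^{q\rho^2}$. Suppose that $\tau^{q\rho^2}\leq3/2$. Then
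\[
\E_\xi(F_1-3)_+\leq3\,\E_\xi(F_1/3)^q\leq3/N\enspace .
\]
The expected loss in every step is thus at least $1/2-5/(2N)$. By Eq.~\ref{eq:comparator}, the expected regret is at least $L\kappa/2-5/2>3R$, a contradiction. Hence $16q\ln\tau>n\ln(3/2)$. Substituting $\ln\tau=2\ln N+2b\ln(5N)+32L/m$ gives the second claim.
\qed
\end{proof}

Together, the two theorems determine the communication that consistency requires.

\begin{crl}
\label{cor:tight}
For every constant $C\geq3500$ there is a constant $C'$ with the following property. Let $k$ be the kernel of Thm.~\ref{thm:lower}, $U\geq3$, $\delta=N^{-2}$, and $m\geq C'\log N$, and let $L$ be an integer with $C'U^2\leq L\leq N$. Let $b\geq1$ be the least number of bits per link with which regret $CU\sqrt L$ can be guaranteed, with probability $1-\delta$, on all streams with $L^*\leq L$. Then
\[
b=\widetilde\Theta(L)\ \text{ for the hinge loss,}\qquad b=\widetilde\Theta(U\sqrt L)\ \text{ for the logistic loss.}
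\]
In particular, a consistent protocol can be strongly adaptive for the logistic loss. For the hinge loss it can be adaptive, but not strongly adaptive.
\end{crl}
\begin{proof}
The upper bounds follow from Thm.~\ref{thm:upper}, since $U\leq\sqrt L$ and $41(\sqrt2+83)\leq C$. For the lower bounds, a stream of length $L$ has $L^*\leq L\,\ell(0)\leq L$. For large $C'$, Thm.~\ref{thm:lower} applies with $R=CU\sqrt L$, and the terms containing $1/m$ are at most half of the respective right sides.
\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}
The efficiency criterion of Kamp et al.~\cite{kamp2016} can be met for every bounded kernel, up to logarithmic factors in the communication, without limiting the number of support vectors. The regret bound contains no logarithmic factor and does not depend on $m$. Since the protocol does not know where the stream ends, the guarantees also apply to every prefix, so its communication follows the best loss as it accumulates. The kernel may be given by random Fourier features~\cite{rahimi2007}, a representation raised as an open direction in~\cite{kamp2016}. The number of features then affects only the local computation.

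The hinge and logistic losses have the same serial regret bound, but their communication costs differ quadratically. The lower bound shows why. A model can gain from small variations of its margin around the kink of the hinge loss, and a learner needs fine knowledge of that model to match the gain. With $m$ of order $\log N$, this rules out communication proportional to the regret even if only the total over all links is counted.

The results have limits. They assume shared randomness, a stream that does not react to the predictions, and messages that arrive before the next example. The local predictors are sketches and need not belong to $\Hs$. Their computation is a matrix product for a finite feature map, but we give no running time bound for general kernels. The constants and the power of the logarithm are far too large for practical use, and we have not tried to optimize them. The lower bounds concern the busiest link and use inputs whose dimension grows with $L$. Kernels of small effective dimension may admit less communication.

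Two questions seem most pressing. The first is whether the same bounds hold against an adversary who sees the predictions, since our test vectors have to be fixed in advance. The second is the peak communication, which was also left open in~\cite{kamp2016}. Our protocol sends the sketch of a long block in one burst, and it is unknown whether this traffic can be spread over time at no cost in regret.

\begin{thebibliography}{99}

\bibitem{acharya2019}
Acharya, J., De~Sa, C., Foster, D.J., Sridharan, K.: Distributed learning with sublinear communication. In: ICML (2019)

\bibitem{aronszajn1950}
Aronszajn, N.: Theory of reproducing kernels. Trans. Amer. Math. Soc. 68, 337--404 (1950)

\bibitem{balcan2012}
Balcan, M.F., Blum, A., Fine, S., Mansour, Y.: Distributed learning, communication complexity and privacy. In: COLT (2012)

\bibitem{balcan2006}
Balcan, M.F., Blum, A., Vempala, S.: Kernels as features: On kernels, margins, and low-dimensional mappings. Machine Learning 65, 79--94 (2006)

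\bibitem{dekel2012}
Dekel, O., Gilad-Bachrach, R., Shamir, O., Xiao, L.: Optimal distributed online prediction using mini-batches. JMLR 13, 165--202 (2012)

\bibitem{filmus2022}
Filmus, Y., Mehalel, I., Moran, S.: A resilient distributed boosting algorithm. In: ICML (2022)

\bibitem{gavinsky2007}
Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de~Wolf, R.: Exponential separations for one-way quantum communication complexity, with applications to cryptography. In: STOC (2007)

\bibitem{hoeven2022}
van~der Hoeven, D., Hadiji, H., van Erven, T.: Distributed online learning for joint regret with communication constraints. In: ALT (2022)

\bibitem{kamp2014}
Kamp, M., Boley, M., Mock, M., Keren, D., Schuster, A., Sharfman, I.: Adaptive communication bounds for distributed online learning. arXiv:1911.12896

\bibitem{kamp2016}
Kamp, M., Bothe, S., Boley, M., Mock, M.: Communication-efficient distributed online learning with kernels. In: ECML PKDD (2016). arXiv:1911.12899

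\bibitem{kanade2012}
Kanade, V., Liu, Z., Radunovi\'c, B.: Distributed non-stochastic experts. In: NIPS (2012). arXiv:1211.3212

\bibitem{kapralov2011}
Kapralov, M., Panigrahy, R.: Prediction strategies without loss. In: NIPS (2011)

\bibitem{odonnell2014}
O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)

\bibitem{pugh1990}
Pugh, W.: Skip lists: A probabilistic alternative to balanced trees. Commun. ACM 33(6), 668--676 (1990)

\bibitem{rahimi2007}
Rahimi, A., Recht, B.: Random features for large-scale kernel machines. In: NIPS (2007)

\bibitem{rhee2015}
Rhee, C.H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Operations Research 63(5), 1026--1043 (2015)

\bibitem{wainwright2019}
Wainwright, M.J.: High-Dimensional Statistics. Cambridge University Press (2019)

\bibitem{woodruff2021}
Woodruff, D.P., Zhou, S.: Tight bounds for adversarially robust streams and sliding windows via difference estimators. In: FOCS (2021)

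\bibitem{yang2026}
Yang, S., Li, D.Y., Zhang, L.: Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276 (2026)

\bibitem{zhang2013}
Zhang, L., Yi, J., Jin, R., Lin, M., He, X.: Online kernel learning with a near optimal sparsity bound. In: ICML (2013)

\end{thebibliography}
\end{document}
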